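# Necessary and sufficient conditions for Gibbs posterior concentration on value-at-risk at central and intermediate levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gibbs posterior for value-at-risk (VaR) is known to be consistent at a fixed level $q$, but it is used at levels where the expected number of exceedances, $k=n(1-q)$, is far smaller than the sample size $n$. For independent and identically distributed nonnegative losses, we show that it lies between two nonrandom distributions in likelihood ratio order, with explicit probability and for all priors and learning rates at once. When $k\to\infty$ and $q$ stays away from zero, we also prove a converse. The result is a nonrandom condition that is necessary and sufficient for concentration on discrepancy neighborhoods of a given order, at all constant multiples of a given learning rate. The loss distribution is unrestricted, and it, the level and the prior may all vary with $n$. For regularly varying tails and a fixed learning rate, we identify exactly the priors that are consistent in relative error at all intermediate levels. Under local conditions on the loss distribution, we find exact rates for gamma priors with shape at least one, and show that bootstrap calibration remains valid in the tail if the prior is sufficiently flat.

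*Keywords and phrases:* Calibration; heavy tails; intermediate quantile; learning rate; likelihood ratio order; prior mass condition.

## 1 Introduction

Under Solvency II, an insurer's capital requirement is determined by the 99.5% value-at-risk (VaR) of its losses. Syring, Hong and Martin (2018) proposed to learn this quantile through a Gibbs posterior, which needs a prior for VaR but no model for the losses. Their main theorem says that the Gibbs posterior is consistent if the losses are integrable, VaR is identifiable, and the prior is continuous and positive near the true value. They also state a root-$n$ rate. Both results hold the level $q$ and the learning rate $\omega$ fixed. In their applications, however, $q$ is so high that few claims exceed VaR, and $\omega$ is tuned to the data. Fixed-level asymptotics cannot show how the level, the prior and the learning rate interact in that situation.

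Much else is known at a fixed level where the losses have a positive density. Root-$n$ rates or normal approximations are given by Chernozhukov and Hong (2003), Bhattacharya and Martin (2022) and Syring and Martin (2023); see also Sriram et al. (2013). Pourmohamad et al. (2026) identify the limit of the calibrated learning rate, assuming a compact search range and a uniformly consistent estimate of the coverage curve. More generally, Ray et al. (2026) find sharp learning rate thresholds for regular parametric models, and Mildner (2026) derives rates in abstract spaces relative to a limiting risk function. High quantiles have been studied through point estimators (e.g., Falk 1989; Chernozhukov 2005) and through generalized Pareto posteriors (Dombry et al. 2023). To our knowledge, no earlier work characterizes concentration of the Gibbs posterior for VaR under general priors and loss distributions, or determines its behavior as $q\to1$.

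Here we do both. The usual argument bounds the numerator and denominator of the posterior separately, which gives only sufficient conditions. We instead compare the slope of the empirical discrepancy with nonrandom slopes, so that the prior cancels. Theorem 3.1 is the resulting finite-sample bound. Our main result, Theorem 3.2, reverses the comparison when $q$ stays away from zero and $n(1-q)\to\infty$. It gives a necessary and sufficient condition for concentration on discrepancy neighborhoods at all constant multiples of a learning rate. The consistency theorem of Syring et al. (2018) is a special case. At high levels the answer is different: a fixed gamma prior can be consistent at a fixed learning rate and yet inconsistent at the learning rate that matches the posterior spread to the sampling error.

Section 2 fixes notation. Section 3 contains the main results, their consequences for heavy tails, and a calibration theorem. Section 4 treats gamma priors and Pareto and Weibull losses, and Section 5 discusses limitations. The calibration theorem is proved in Appendix A.

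## 2 Review of Gibbs posteriors

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) losses with law $P$ on $\mathbb R_+=[0,\infty)$ and distribution function $F$. The VaR at level $q\in(0,1)$ is $\theta^\star=\inf\{\theta:F(\theta)\ge q\}$. Put
$$k=n(1-q),\qquad N(t)=\#\{i:X_i>t\},\qquad m(t)=n\{1-F(t)\}.$$
The linking function of Syring et al. (2018) is $\ell_\theta(x)=\frac12(|\theta-x|-x)+(\frac12-q)\theta$. It is bounded in $x$, so no moments are needed. Its sample mean $D_n$ and its expectation $D$, the *discrepancy function*, satisfy
$$nD_n(\theta)=\int_0^\theta\{k-N(t)\}\,dt,\qquad nD(\theta)=\int_0^\theta\{k-m(t)\}\,dt. \tag{1}$$

By a *prior* we mean a nonzero Borel measure $\Pi$ on $\mathbb R_+$ with $\int e^{-s\theta}\,\Pi(d\theta)<\infty$ for all $s>0$. This includes every proper prior and the flat prior. The Gibbs posterior with learning rate $\omega>0$ is
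$$\Pi_{n,\omega}(d\theta)\propto e^{-\omega nD_n(\theta)}\,\Pi(d\theta). \tag{2}$$

Unless they are declared fixed, $P$, $q$ and $\Pi$ may depend on $n$. Given positive sequences $d_n$ and $\omega_n$, we call the Gibbs posterior *$d_n$-consistent* if
$$\Pi_{n,c\omega_n}(|\theta-\theta^\star|>\varepsilon d_n)\to0\quad\text{in probability, for all } c,\varepsilon>0. \tag{3}$$
The conclusion of Theorem 3.1 in Syring et al. (2018) is the case $d_n=\omega_n=1$. A root-$n$ rate means $d_n$-consistency whenever $\sqrt n\,d_n\to\infty$. Levels with $q\to1$ and $k\to\infty$ are called *intermediate*.

For equivalent probability measures, write $\mu\preceq\nu$ if $d\nu/d\mu$ has a nondecreasing version. This is the likelihood ratio order, and it implies $\mu(A)\le\nu(A)$ for every upper half-line $A$. Its use for comparing posteriors is classical (Karlin and Rubin 1956; Whitt 1979).

## 3 Gibbs posterior for VaR at varying levels

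### 3.1 Construction

We begin with the nonrandom distributions to which (2) will be compared. Let
$$H(\theta)=n\{D(\theta)-D(\theta^\star)\}=\int_{\theta^\star}^\theta\{k-m(t)\}\,dt. \tag{4}$$
This function is convex and nonnegative, and its sublevel sets are the *discrepancy neighborhoods* of $\theta^\star$. For $\omega,\kappa>0$, define the probability measure
$$G_{\omega,\kappa}(d\theta)\propto\exp\bigl[-\omega\{H(\theta)+(\kappa-k)(\theta-\theta^\star)\}\bigr]\,\Pi(d\theta). \tag{5}$$
The expression in braces has slope $\kappa-m(\theta)$, which tends to $\kappa>0$, so the normalizing constant is finite. For $\kappa<n$, this is the population version of the Gibbs posterior at level $1-\kappa/n$.

Finally, for $\kappa\ne k$, set
$$g(\kappa)=\frac{k/\kappa-1}{\log(k/\kappa)},\qquad I(\kappa)=k\log(k/\kappa)-k+\kappa .$$
If $k\to\infty$ and $\kappa=k+h\sqrt k$ with $h\neq0$ fixed, then $g(\kappa)\to1$ and $I(\kappa)\to h^2/2$.

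### 3.2 Properties

The first result holds for every $n$, $P$ and $q$. Its proof combines a line-crossing inequality (see Howard et al. 2020) with a standard Poisson comparison for monotone events (Mitzenmacher and Upfal 2005, Chapter 5).

**Theorem 3.1.** *Let $0<\kappa_1<k<\kappa_2$. With probability at least $1-2e^{-I(\kappa_1)}-2e^{-I(\kappa_2)}$,*
$$G_{g(\kappa_2)\omega,\,\kappa_2}\ \preceq\ \Pi_{n,\omega}\ \preceq\ G_{g(\kappa_1)\omega,\,\kappa_1} \tag{6}$$
*holds simultaneously for all $\omega>0$ and all priors $\Pi$.*

*Proof.* Let $V_1,V_2,\dots$ be iid uniform on $(0,n)$, and put $T_j(s)=\#\{i\le j:V_i<s\}$ and $T=T_n$. We may take $X_i=F^{-1}(1-V_i/n)$, and then $N(t)=T(m(t))$ for all $t$.

Fix $\kappa\ne k$ and put $\lambda=\log(k/\kappa)$. Let $E_j$ be the event that
$$\lambda T_j(s)-(e^\lambda-1)s>I(\kappa)\quad\text{for some }s\in[0,n].$$
If $J$ is an independent Poisson variable with mean $n$, then $T_J$ is the left-continuous version of a unit-rate Poisson process on $[0,n]$. The exponential of $\lambda T_J(s+)-(e^\lambda-1)s$ is therefore a nonnegative martingale started at one, and the maximal inequality gives $\Pr(E_J)\le e^{-I(\kappa)}$.

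The events $E_j$ increase with $j$ if $\lambda>0$ and decrease if $\lambda<0$. Since $n$ is a median of $J$ (e.g., Choi 1994), in both cases $\Pr(E_n)\le2\Pr(E_J)$. Now $I(\kappa)=\lambda k-(e^\lambda-1)\kappa$ and $e^\lambda-1=\lambda g(\kappa)$. Hence, with probability at least $1-2e^{-I(\kappa)}$,
$$\operatorname{sign}(k-\kappa)\,\{k-T(s)-g(\kappa)(\kappa-s)\}\ge0\quad\text{for all }s\in[0,n]. \tag{7}$$
By (1) and (5), the logarithm of $dG_{g(\kappa)\omega,\kappa}/d\Pi_{n,\omega}$ has slope equal to $\omega$ times the expression in braces in (7), evaluated at $s=m(\theta)$. Taking $\kappa=\kappa_1$ and $\kappa=\kappa_2$ proves (6). □

Because the event does not involve $\omega$ or $\Pi$, both may be chosen after seeing the data. For the converse we assume only that
$$\liminf_{n\to\infty} q>0\qquad\text{and}\qquad k\to\infty. \tag{8}$$

**Theorem 3.2.** *Assume (8). Let $\omega_n$ and $r_n$ be any positive sequences, and put $A_\varepsilon=\{\theta:H(\theta)>\varepsilon r_n\}$. The following are equivalent.*

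*(a) For all $c,\varepsilon>0$, $\Pi_{n,c\omega_n}(A_\varepsilon)\to0$ in probability.*

*(b) For all $C\ge1$ and $\varepsilon>0$, $\sup\{\Pi_{n,\omega}(A_\varepsilon):\omega_n/C\le\omega\le C\omega_n\}\to0$ in probability.*

*(c) For all $C\ge1$ and $\varepsilon>0$, $\sup\{G_{\omega,\kappa}(A_\varepsilon):\omega_n/C\le\omega\le C\omega_n,\ |\kappa-k|\le C\sqrt k\}\to0$.*

*Each of them implies the prior mass condition*
$$\frac{\int_{A_\varepsilon}e^{-c\omega_nH(\theta)}\,\Pi(d\theta)}{\Pi(A_\varepsilon^c)}\to0\quad\text{for all }c,\varepsilon>0, \tag{9}$$
*where the ratio is infinite if its denominator vanishes. If the length $L_n$ of the interval $\{H\le r_n\}$ satisfies*
$$\sqrt k\,L_n=o(r_n), \tag{10}$$
*then (9) is equivalent to (a)–(c).*

Condition (10) makes the sampling error negligible on the scale $r_n$. Ratio conditions like (9) are familiar as sufficient conditions (Ghosal et al. 2000, Theorem 2.4); here (9) is also necessary.

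*Proof.* Clearly (b) implies (a).

*(c) implies (b).* Fix $h>0$ and take $\kappa_1=k-h\sqrt k$ and $\kappa_2=k+h\sqrt k$ in Theorem 3.1. The set $A_\varepsilon$ is the union of an upper half-line and a possibly empty lower half-line of $\mathbb R_+$. So, with probability at least $1-4e^{-h^2/2}-o(1)$,
$$\Pi_{n,\omega}(A_\varepsilon)\le G_{g(\kappa_1)\omega,\kappa_1}(A_\varepsilon)+G_{g(\kappa_2)\omega,\kappa_2}(A_\varepsilon)\quad\text{for all }\omega .$$
By (c), the right side vanishes uniformly over the range in (b). Now let $h\to\infty$.

*(a) implies (c).* Fix $C\ge2$ and sequences $c_n\in[1/C,C]$ and $h_n\in[-C,C]$, and write $G=G_{c_n\omega_n,\,k+h_n\sqrt k}$. It suffices to prove $G(A_\varepsilon)\to0$. We will find an event of nonvanishing probability on which $G$ is dominated by a reweighted Gibbs posterior.

Define the nondecreasing function
$$Y(y)=k^{-1/2}\{k-T(k-y\sqrt k)\},\qquad 0\le k-y\sqrt k\le n.$$
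By (8), its domain eventually contains any bounded interval. With $K=8C^3+2C$, let
$$E=\{Y(y)\le3y\text{ for all }y\ge2C\}\cap\{Y(2C)\le-K\}.$$
By (7) with $\kappa=k+2\sqrt k$, the first event has probability at least $1-2e^{-2}-o(1)$. The second says that a binomial variable with mean $k-2C\sqrt k$ and variance asymptotic to $qk$ is at least $k+K\sqrt k$. Its probability stays away from zero by (8) and the central limit theorem. Both events are preserved when any $V_i$ is decreased. Two such events in independent variables are nonnegatively correlated (Harris 1960; Esary et al. 1967), so $\liminf\Pr(E)>0$.

Put $c'=1/(8C)$, and write $y_\pm=\max(\pm y,0)$. We claim that, on $E$,
$$c_n(y+h_n)\ge c'Y(y)+c'y_+-Cy_-\quad\text{for all }y\text{ in the domain of }Y. \tag{11}$$
If $y\ge2C$, the left side is at least $y/(2C)=4c'y$ and the right side is at most $4c'y$. If $y<2C$, the left side is at least $-Cy_--C^2$, and the right side is at most $c'(2C-K)-Cy_-=-C^2-Cy_-$. This proves (11).

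Let $R=c'H$ on $[\theta^\star,\infty)$ and $R=CH$ on $[0,\theta^\star)$, and define
$$\mu(d\theta)\propto e^{-\omega_nR(\theta)}\,\Pi_{n,c'\omega_n}(d\theta).$$
Take $y=\{k-m(\theta)\}/\sqrt k$ and multiply (11) by $\omega_n\sqrt k$. The two sides become the slopes of $-\log(dG/d\Pi)$ and $-\log(d\mu/d\Pi)$, respectively. Hence $G\preceq\mu$ on $E$.

With $\varepsilon'=c'\varepsilon/C$, we have $R\ge c'\varepsilon r_n$ on $A_\varepsilon$ and $R\le c'\varepsilon r_n$ on $A_{\varepsilon'}^c$. Therefore, on $E$,
$$G\bigl(A_\varepsilon\cap(\theta^\star,\infty)\bigr)\le\mu(A_\varepsilon)\le\frac{\Pi_{n,c'\omega_n}(A_\varepsilon)}{\Pi_{n,c'\omega_n}(A_{\varepsilon'}^c)}.$$
The right side vanishes in probability by (a). The left side is nonrandom and $\liminf\Pr(E)>0$, so the left side tends to zero.

For the part of $A_\varepsilon$ below $\theta^\star$, define $E$ using the nondecreasing function $-Y(-y)$ in place of $Y(y)$. Its probability is bounded below in the same way, now with $\kappa=k-2\sqrt k$ and with both events preserved when any $V_i$ is increased. Applying (11) to this function and to $-h_n$ gives
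$$c_n(y+h_n)\le c'Y(y)+Cy_+-c'y_-.$$
Interchange $c'$ and $C$ in the definition of $R$. Then $\mu\preceq G$ on $E$, and the same ratio bounds $G(A_\varepsilon\cap[0,\theta^\star))$. This proves (c).

*(c) implies (9).* Since $H\ge0$, the ratio in (9) is at most $G_{c\omega_n,k}(A_\varepsilon)/G_{c\omega_n,k}(A_\varepsilon^c)$.

*(9) and (10) imply (c).* Convexity gives $|\theta-\theta^\star|\le L_n\{1+H(\theta)/r_n\}$. Thus, uniformly over $\theta$ and $|\kappa-k|\le C\sqrt k$,
$$|(\kappa-k)(\theta-\theta^\star)|\le o(1)\{r_n+H(\theta)\}.$$
For large $n$, the expression in braces in (5) is then at least $H/2+\varepsilon r_n/4$ on $A_\varepsilon$, and at most $\varepsilon r_n/4$ on $A_{\varepsilon/8}^c$. So for all $\omega\ge\omega_n/C$,
$$G_{\omega,\kappa}(A_\varepsilon)\le\frac{\int_{A_{\varepsilon/8}}e^{-\omega_nH/(2C)}\,d\Pi}{\Pi(A_{\varepsilon/8}^c)}\to0 .\qquad\square$$

To return to ordinary distance, say that $r_n$ *matches* $d_n$ if each member of either family, $\{H\le\varepsilon r_n\}$ or $\{|\theta-\theta^\star|\le\varepsilon d_n\}$ with $\varepsilon>0$, contains some member of the other family for all large $n$. Then (a) is exactly $d_n$-consistency, and $A_\varepsilon$ may be replaced by $\{|\theta-\theta^\star|>\varepsilon d_n\}$ in (a)–(c) and in (9). The first consequence is a sharp form of the consistency theorem of Syring et al. (2018).

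**Corollary 3.3.** *Let $P$, $q$ and $\Pi$ be fixed. Suppose that $F(\theta)>q$ for all $\theta>\theta^\star$, and that $\Pi$ is not concentrated at $\theta^\star$. Then (3) holds with $d_n=1$ if and only if $\theta^\star$ is in the support of $\Pi$ and $n\omega_n\to\infty$.*

*Proof.* The convex function $D$ has the unique minimizer $\theta^\star$. So $r_n=n$ matches $d_n=1$, the sets $A_\varepsilon$ and the length $L_n$ do not depend on $n$, and (10) holds. The denominators in (9) are all positive exactly when $\theta^\star$ is in the support. If $n\omega_n\to\infty$, the numerators vanish by dominated convergence. Otherwise, any numerator with $\Pi(A_\varepsilon)>0$ stays away from zero along a subsequence. □

For heavy tails and intermediate levels, $\theta^\star\to\infty$, and the natural goal is small relative error, that is, $d_n=\theta^\star$. In the next theorem, $\rho=1$ corresponds to a fixed learning rate. For Pareto losses, $\rho=0$ corresponds to the order of the learning rate $\omega_n^\circ$ in Section 3.3.

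**Theorem 3.4.** *Let $P$ and $\Pi$ be fixed, with $1-F$ regularly varying at infinity with index $-1/\gamma$, $\gamma>0$. Let $\rho\in[0,1]$, assume $\gamma<1$ if $\rho=0$, and take $\omega_n=(\theta^\star)^{\rho-1}$. The Gibbs posterior is $\theta^\star$-consistent along every intermediate sequence of levels if and only if, for every $\beta>1$, the masses $p_i=\Pi([\beta^i,\beta^{i+1}))$ are eventually positive and*
$$|\log(p_{i+1}/p_i)|=O(\beta^{\rho i}),\qquad i\to\infty. \tag{12}$$

*Proof.* Along any intermediate sequence, regular variation gives $m(y\theta^\star)/k\to y^{-1/\gamma}$, and hence
$$\frac{H(y\theta^\star)}{k\theta^\star}\to\int_1^y(1-s^{-1/\gamma})\,ds,$$
locally uniformly in $y>0$. It follows that $r_n=k\theta^\star$ matches $d_n=\theta^\star$ and that $L_n=O(\theta^\star)$, so (10) holds. We must therefore decide (9) for the sets $S_\varepsilon=\{|\theta/\theta^\star-1|>\varepsilon\}$, $0<\varepsilon<1$.

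The same limit and convexity give a constant $c_\varepsilon>0$ such that, for large $n$,
$$H(\theta)\ge c_\varepsilon k\max(\theta,\theta^\star),\qquad\theta\in S_\varepsilon. \tag{13}$$
If $\gamma<1$, choose $\eta\in(0,1]$ with $1+\eta<1/\gamma$. Potter's bounds (Bingham et al. 1987, Theorem 1.5.6) give $t_0\ge1$ such that $m(t)\ge\frac12k(\theta^\star/t)^{1+\eta}$ for $t_0\le t\le\theta^\star$ and large $n$. For $\theta<\theta^\star$ and $u=\theta^\star/\max(\theta,t_0)$, integration yields $H(\theta)\ge k\theta^\star\{(u^\eta-1)/(2\eta)-1\}$. Use this for large $u$ and (13) for bounded $u$. After decreasing $c_\varepsilon$, we get
$$H(\theta)\ge c_\varepsilon k\theta^\star\{\theta^\star/(1+\theta)\}^\eta,\qquad\theta<(1-\varepsilon)\theta^\star. \tag{14}$$

*Sufficiency.* Take $1<\beta<1+\varepsilon$ and let $J_j=[\beta^j,\beta^{j+1})$. Choose $j_0\ge1$ with $p_j>0$ for $j\ge j_0$, and enlarge $J_{j_0}$ to $[0,\beta^{j_0+1})$, changing $p_{j_0}$ accordingly. Let $J_i$ be the cell containing $\theta^\star$. For large $n$ it is disjoint from $S_\varepsilon$, so the ratio in (9) is at most
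$$\sum_{j\ge j_0}\frac{p_j}{p_i}\ \sup_{J_j\cap S_\varepsilon}e^{-c\omega_nH}.$$

If $\rho>0$, then (12) gives $|\log p_j|\le C\beta^{\rho j}$. On $J_j\cap S_\varepsilon$, (13) and $\rho\le1$ give $c\omega_nH\ge c'k\beta^{\rho\max(i,j)}$ for some $c'>0$. For large $n$ the sum is at most $\sum_{j\ge j_0}\exp\{(2C-c'k)\beta^{\rho j}\}$, which tends to zero.

If $\rho=0$, then $p_j/p_i\le e^{C|j-i|}$. On $J_j\cap S_\varepsilon$ we have $c\omega_nH\ge c'k\beta^{\eta|j-i|}$, by (13) for $j\ge i$ and by (14) for $j<i$. The sum is at most $\sum_{l\in\mathbb Z}\exp(C|l|-c'k\beta^{\eta|l|})$, which also tends to zero.

*Necessity.* Suppose the condition fails for some $\beta$. Then there are $i_l\to\infty$ and $M_l\to\infty$ such that either $p_{i_l}=0$, or a cell adjacent to $J_{i_l}$ has mass at least $p_{i_l}\exp(M_l\beta^{\rho i_l})$. Use the level $q=F(\beta^{i_l+1/2})$ at the sample size $n_l=\lceil\sqrt{M_l}/(1-q)\rceil$, passing to a subsequence so that the $n_l$ increase. At all other sample sizes take $q=1-(n+1)^{-1/2}$.

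These levels are intermediate. Along $n_l$ we have $k\sim\sqrt{M_l}$ and $\theta^\star\sim\beta^{i_l+1/2}$. For small $\varepsilon$, eventually $S_\varepsilon^c\subset J_{i_l}$, while $\omega_nH\le C\sqrt{M_l}\,\beta^{\rho i_l}$ on both adjacent cells. So the ratio in (9) with $c=1$ is infinite or at least $\exp\{(M_l-C\sqrt{M_l})\beta^{\rho i_l}\}$, and (9) fails. □

Gamma priors satisfy (12) only for $\rho=1$, and half-normal priors never do. Log-normal priors satisfy it exactly when $\rho>0$. Pareto priors and the flat prior satisfy it for every $\rho$.

### 3.3 Tuning the scale

Syring et al. (2018, Algorithm 1) select $\omega$ by the bootstrap method of Syring and Martin (2019). Fix $\alpha\in(0,1)$, let $\hat\theta_n$ minimize $D_n$, and draw $B_n\to\infty$ bootstrap samples. Let $\hat c(\omega)$ be the fraction of them whose equal-tailed $100(1-\alpha)\%$ credible interval contains $\hat\theta_n$. The algorithm searches for a point where $\hat c$ crosses $1-\alpha$. Since there may be several, we study the largest,
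$$\hat\omega_n=\sup\{\omega>0:\hat c(\omega)\ge1-\alpha\},$$
with $\hat\omega_n=1$ if this set is empty or unbounded.

Our condition on the losses is the following.

**(R)** There are $\tau_n>0$ such that $\{F(\theta^\star+\tau_nx_n)-q\}/\{(1-q)x_n\}\to1$ for every nonzero sequence $x_n\to0$.

For fixed $P$ and $q$, this holds if $F$ has a positive derivative at $\theta^\star$. For fixed $P$ and $q\to1$, it holds if, near infinity, $F$ has a positive density $f$ and $\phi=(1-F)/f$ has a bounded derivative. Indeed, with $\tau_n=\phi(\theta^\star)=O(\theta^\star)$ and small $x$,
$$\frac{1-F(\theta^\star+\tau_nx)}{1-q}=\exp\Bigl\{-\int_0^x\frac{\tau_n\,du}{\phi(\theta^\star+\tau_nu)}\Bigr\}=e^{-x+O(x^2)}.$$

Put $\sigma_n=\tau_n\sqrt{q/k}$ and $\omega_n^\circ=1/(q\tau_n)$. Our condition on the prior is that it be flat on the scale $\sigma_n$ and not too heavy elsewhere.

**(P)** The prior has a density $\pi$ with $\pi(\theta^\star+\sigma_nx)/\pi(\theta^\star)\to1$ locally uniformly in $x$, and $\int e^{-c\omega_n^\circ H}\,d\Pi=O\{\sigma_n\pi(\theta^\star)\}$ for every $c>0$.

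**Theorem 3.5.** *Assume (8), (R) and (P). Then $\hat\omega_n/\omega_n^\circ\to1$ in probability, and the total variation distance between $\Pi_{n,\hat\omega_n}$ and $\mathsf N(\hat\theta_n,\sigma_n^2)$ vanishes in probability. The equal-tailed $100(1-\alpha)\%$ credible interval from $\Pi_{n,\hat\omega_n}$ covers $\theta^\star$ with probability tending to $1-\alpha$.*

At a fixed level, $\omega_n^\circ=f(\theta^\star)/\{q(1-q)\}$, the limit found by Pourmohamad et al. (2026) for one-sided bounds. Theorem 3.5 lets $k$ diverge arbitrarily slowly, and needs neither a compact search range nor an assumption on $\hat c$. The proof is in Appendix A.

## 4 Examples

### 4.1 Gamma priors

Consider the prior recommended by Syring et al. (2018), with density proportional to $\theta^{a-1}e^{-\theta/b_n}$. We fix $a\ge1$ and allow any $b_n\in(0,\infty]$, so the flat prior is included. Suppose that, for constants $p,C>0$ and some $\tau_n\in(0,\theta^\star/2]$,
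$$C^{-1}|x|^p\le\operatorname{sign}(x)\,\frac{F(\theta^\star+\tau_nx)-q}{1-q}\le C|x|^p,\qquad0<|x|\le1. \tag{15}$$
Define
$$\delta_n=k^{-1/(2p)}+(\omega_nk\tau_n)^{-1/(1+p)}+(\omega_nkb_n)^{-1/p}.$$
The three terms represent sampling error (cf. Knight 1998), posterior spread and prior bias.

**Proposition 4.1.** *Assume $\liminf q>0$ and (15), and use the gamma prior above. For any sequence $e_n\in(0,1]$, the Gibbs posterior is $\tau_ne_n$-consistent if and only if $\delta_n=o(e_n)$.*

*Proof.* Suppose first that $k$ is bounded along a subsequence, so that $\delta_n\ne o(e_n)$. Along it, the window $(\theta^\star-\tau_n,\theta^\star+\tau_n]$ contains no data with probability at least $(1-2Ck/n)^n$, which stays away from zero. On that event, the posterior density on the window is within a factor $3^{a-1}$ of a monotone function. One of the outer thirds of the window then has at least $3^{1-a}$ times the mass of the middle third, so consistency fails as well.

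Now let $k\to\infty$ and put $d=\tau_ne_n$. By (15), $r_n=k\tau_ne_n^{1+p}$ matches $d$, so we may use criterion (c) of Theorem 3.2. The density of $G_{\omega,\kappa}$ is $e^{-W}$, where $W$ is convex with right derivative
$$W'(\theta)=\omega\{\kappa-m(\theta)\}+1/b_n-(a-1)/\theta .$$
A sequence of such densities gives vanishing mass to every set $\{|\theta-\theta^\star|>\varepsilon d\}$ if and only if
$$\pm d\,W'(\theta^\star\pm\varepsilon d)\to\infty\quad\text{for both signs and all }\varepsilon\in(0,1). \tag{16}$$
To see this, compare the density with its translates. By convexity, the mass above $\theta^\star+2\varepsilon d$ is at most $\exp\{-\varepsilon d\,W'(\theta^\star+\varepsilon d)\}$. Also, the mass of $[\theta^\star+\varepsilon d/3,\theta^\star+\varepsilon d]$ is at least $\exp\{-\frac23\varepsilon d\,W'(\theta^\star+\varepsilon d)\}$ times that of $[\theta^\star-\varepsilon d/3,\theta^\star+\varepsilon d/3]$. The bounds to the left of $\theta^\star$ are symmetric.

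By (15), the left side of (16) equals
$$\omega k\tau_ne_n\Bigl[\Delta_\pm\pm\Bigl(\frac{\kappa-k}{k}+\frac1{\omega kb_n}\Bigr)\Bigr]+O(1),\qquad C^{-1}\le\frac{\Delta_\pm}{(\varepsilon e_n)^p}\le C.$$
If $\delta_n=o(e_n)$, both expressions diverge uniformly over the range in (c).

Conversely, assume (c), and take $\omega=\omega_n$ and $\kappa=k+\sqrt k$. Adding the two expressions gives $\omega_nk\tau_ne_n^{1+p}\to\infty$. The bracket with the minus sign must eventually be positive, so $k^{-1/2}+(\omega_nkb_n)^{-1}\le C(\varepsilon e_n)^p$ eventually, for every $\varepsilon$. Together these give $\delta_n=o(e_n)$. □

When $P$, $q$, $\omega$ and the prior are fixed, the exact rate is thus $n^{-1/(2p)}+n^{-1/(1+p)}$. This is slower than root-$n$ if $p>1$. The root-$n$ statement in Syring et al. (2018, Theorem A.1) therefore needs the quadratic growth condition in their display (4) as a hypothesis; it does not follow from identifiability.

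### 4.2 Pareto and Weibull losses

We first determine when a gamma prior permits calibration.

**Proposition 4.2.** *Assume (8) and (R), and use the gamma prior of Section 4.1. If $\sigma_n/b_n\to0$, then (P) holds. If $\sigma_n/b_n\to\infty$, then, for every data-dependent choice of $\omega$, the coverage probability of the equal-tailed credible interval has upper limit at most $1/2$.*

*Proof.* We use three facts from Step 1 of Appendix A, none of which involves the prior. First, $\theta^\star/\sigma_n\to\infty$. Second, $\omega_n^\circ H(\theta^\star+\sigma_nx)\ge|x|/3$ for $|x|\ge1$ and large $n$. Third, $(\hat\theta_n-\theta^\star)/\sigma_n$ is asymptotically standard normal.

If $\sigma_n/b_n\to0$, the derivative of $x\mapsto\log\pi(\theta^\star+\sigma_nx)$ vanishes locally uniformly. By concavity, also $\pi(\theta^\star+\sigma_nx)\le\pi(\theta^\star)e^{o(1)|x|}$ for all $x$. Both parts of (P) follow.

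For the second claim, $D_n$ is nondecreasing beyond $\hat\theta_n$, and the prior has a log-concave survival function. So for all $\omega$ and $y>0$,
$$\Pi_{n,\omega}(\theta>\hat\theta_n+y)\le\Pi(\theta>\hat\theta_n+y\mid\theta>\hat\theta_n)\le\Pi(\theta>y).$$
The upper credible limit is therefore at most $\hat\theta_n+O(b_n)=\hat\theta_n+o(\sigma_n)$, whatever $\omega$ is. This bound is at least $\theta^\star$ with probability tending to $1/2$. □

Now take Pareto losses, $1-F(t)=(1+t/s)^{-1/\gamma}$, with intermediate levels and a fixed proper gamma prior with $a\ge1$. Condition (R) holds with $\tau_n\asymp\theta^\star\asymp(n/k)^\gamma$, and (15) holds with $p=1$ for a small constant multiple of $\tau_n$. The results above give three conclusions.

- At a fixed learning rate, the relative error has exact rate $k^{-1/2}$ along every intermediate sequence.
- At the learning rate $\omega_n^\circ\asymp1/\theta^\star$, we have $\delta_n\asymp k^{-1/2}+\theta^\star/k$. The posterior is $\theta^\star$-consistent if and only if $k/n^{\gamma/(1+\gamma)}\to\infty$.
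- If $k/n^{2\gamma/(1+2\gamma)}\to\infty$, the calibrated interval has asymptotically nominal coverage. If this ratio tends to zero, no choice of learning rate gives limiting coverage above $1/2$.

For the Pareto law simulated by Syring et al. (2018), $\gamma=1/2$, and the two thresholds are $n^{1/3}$ and $n^{1/2}$.

The loss of coverage is avoided if $b_n$ is of order $\theta^\star$. When $\gamma<1$, it is also avoided by the fixed proper prior $\pi(\theta)\propto(1+\theta)^{-\nu}$, $\nu>1$, which satisfies (P) along every intermediate sequence. Local flatness holds because $\sigma_n=o(\theta^\star)$. On $[\theta^\star/2,\infty)$ we have $\pi(\theta)\le2^\nu\pi(\theta^\star)$, so this range contributes $O\{\sigma_n\pi(\theta^\star)\}$ to the integral in (P). On $[0,\theta^\star/2)$, put $u=\theta^\star/(1+\theta)$, which is at least one for large $n$. By (14), the integrand is at most $\pi(\theta^\star)(2u)^\nu e^{-c'ku^\eta}$. This range contributes $O\{\pi(\theta^\star)\theta^\star e^{-c'k/2}\}=o\{\sigma_n\pi(\theta^\star)\}$.

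Light tails behave differently. For Weibull losses with shape $3/2$, the other law in that simulation, $\tau_n\asymp\{\log(n/k)\}^{-1/3}$. Then $\sigma_n\to0$, so calibration with the fixed gamma prior is valid at all intermediate levels. A fixed learning rate, however, has exact rate $\sigma_n\{\log(n/k)\}^{1/6}$, which is slower than that of the sample quantile.

## 5 Discussion

Under (8), Theorem 3.2 reduces concentration of the Gibbs posterior for VaR to a calculation with no randomness in it. At a fixed level with identifiable VaR, consistency depends on a fixed prior only through its support. At high levels it depends on the tail of the prior, and for heavy-tailed losses calibration makes this dependence stronger because it lowers the learning rate. An insurer who is unsure of the order of magnitude of VaR therefore has reason to prefer a polynomially decaying prior.

Theorem 3.1 applies when $k$ is as small as in the simulations of Syring et al. (2018), where $k=2.5$, but Theorem 3.2 cannot be extended as stated to bounded $k$. For example, let $k=1$, let $X_i$ equal $1$ with probability $2/n$ and $2/n$ otherwise, and let the prior be uniform on $\{0,1\}$. Then $\theta^\star=1$ and $nD_n(1)\le nD_n(0)-1$ for every sample, so (a) holds with $r_n=1$ whenever $\omega_n\to\infty$. But $H(0)\to3$, so $G_{\omega_n,5}$ concentrates at zero and (c) fails.

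Two further limitations remain. The criterion concerns all constant multiples of a learning rate together, rather than a single sequence. Theorem 3.5 describes the largest calibrating learning rate, and does not assert that a particular stochastic approximation scheme finds it.

## A Proof of the calibration theorem

The local part of the proof is the usual convexity argument for quantile estimators (Hjort and Pollard 1993; Knight 1998). Inequality (7) supplies the global control. Probabilities of events involving suprema are outer probabilities where necessary.

*Step 1: local expansion.* Put $v=qk$, so that $\omega_n^\circ\sigma_n=v^{-1/2}$. By (R) and monotonicity,
$$v^{-1/2}\{k-m(\theta^\star+\sigma_nx)\}\to x$$
locally uniformly in $x$. In particular, $F(\theta^\star+\sigma_nx)=q+o(1)$ for every $x$, which forces $\theta^\star/\sigma_n\to\infty$. Integrating, $\bar H_n(x):=\omega_n^\circ H(\theta^\star+\sigma_nx)\to x^2/2$. By convexity, for each $M>0$ and large $n$,
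$$\bar H_n(x)\ge M|x|/3\quad\text{for }|x|\ge M. \tag{17}$$

Define $\Lambda_n(x)=\omega_n^\circ n\{D_n(\theta^\star+\sigma_nx)-D_n(\theta^\star)\}$. Its right derivative is $v^{-1/2}\{k-T(m(\theta^\star+\sigma_nx))\}$. The variable $Z_n=v^{-1/2}\{T(k)-k\}$ is asymptotically standard normal, and $T(s)-s-\{T(k)-k\}$ has mean zero and variance at most $|s-k|$. Hence $\Lambda_n'(x)=x-Z_n+o_P(1)$ for each $x$, and locally uniformly by monotonicity. Consequently,
$$\Lambda_n(x)=x^2/2-Z_nx+o_P(1)\ \text{ locally uniformly},\qquad\frac{\hat\theta_n-\theta^\star}{\sigma_n}=Z_n+o_P(1). \tag{18}$$

A bootstrap sample has exceedance counts $T^*(N(t))$, where $T^*$ is an independent copy of $T$. Define $\Lambda_n^*$ from this sample, still centered at $\theta^\star$, and put $Z_n^*=v^{-1/2}\{T^*(k)-k\}$. Since $N(\theta^\star+\sigma_nx)-k=O_P(\sqrt v)$, the same variance bound, applied conditionally on the data, gives the first part of (18) for $\Lambda_n^*$ with $Z_n+Z_n^*$ in place of $Z_n$.

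*Step 2: a global lower bound.* Apply (7) to $T$ and $T^*$ with $\kappa=k\pm h\sqrt k$. All four inequalities hold with probability at least $1-8e^{-h^2/2}-o(1)$. On that event, with $g=g(k-h\sqrt k)\to1$,
$$k-N(t)\ge g\{k-m(t)-h\sqrt k\},\qquad k-T^*(N(t))\ge g\{k-N(t)-h\sqrt k\}.$$
So for $t\ge\theta^\star$ and large $n$, both left sides are at least $\frac12|k-m(t)|-3h\sqrt k$. For $t<\theta^\star$, the other two inequalities give the same lower bound for their negatives. Integrating, both $\Lambda_n$ and $\Lambda_n^*$ are at least $\frac12\bar H_n(x)-3h|x|/\sqrt q$. For a sufficiently large $M=M(h)$, (17) now gives
$$\min\{\Lambda_n(x),\Lambda_n^*(x)\}\ge\bar H_n(x)/4\quad\text{for }|x|\ge M. \tag{19}$$

*Step 3: uniformity in the learning rate.* At learning rate $w\omega_n^\circ$, the posterior density of $x=(\theta-\theta^\star)/\sigma_n$ is proportional to
$$e^{-w\Lambda_n(x)}\,\pi(\theta^\star+\sigma_nx)/\pi(\theta^\star).$$
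Consider first nonrandom convex functions $\Lambda_n$ that converge locally uniformly to $x^2/2-zx$ and satisfy the bound in (19) with a fixed $M$. Let $w_n\to w\in(0,\infty]$.

If $w<\infty$, the displayed function at $w_n$ converges locally uniformly to $e^{-w(x^2/2-zx)}$. For $M'\ge M$, by (17) and (19), its integral over $|x|>M'$ is eventually at most
$$e^{-wM'^2/30}\,\frac{\int e^{-w\omega_n^\circ H/10}\,d\Pi}{\sigma_n\pi(\theta^\star)}.$$
By (P), this is small for large $M'$. So the posterior converges to $\mathsf N(z,1/w)$ in total variation.

If $w=\infty$, convexity gives, for each $\varepsilon>0$ and large $n$,
$$\inf_{|x-z|>\varepsilon}\Lambda_n(x)-\sup_{|x-z|\le\varepsilon/2}\Lambda_n(x)\ge\varepsilon^2/4 .$$
The posterior odds of the first set against the second are then at most $e^{-(w_n-1)\varepsilon^2/4}$ times the same odds at $w=1$, which are bounded. So the posterior converges weakly to the point mass at $z$.

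Let $\xi_{n,u}(w)$ be the posterior $u$-quantile of $x$, and let $z_u=\Phi^{-1}(u)$ be the standard normal one. For $c>0$ and $u\in(0,1)$, it follows that
$$\sup_{w\ge c}\bigl|\xi_{n,u}(w)-Z_n-z_u/\sqrt w\bigr|\to0\quad\text{in probability}. \tag{20}$$
Indeed, suppose that along a subsequence the supremum exceeds a positive constant with probability bounded away from zero. Take $M$ large and let $\varepsilon_n\to0$ slowly. By Steps 1 and 2, that event contains samples for which $|Z_n|\le M$, (19) holds, and the error in the first part of (18) is at most $\varepsilon_n$ on $|x|\le1/\varepsilon_n$. Choose such samples and offending values $w_n$, and pass to a subsequence on which $Z_n$ converges and $w_n$ converges in $[c,\infty]$. This contradicts the nonrandom statement just proved.

The same argument gives (20) for a bootstrap sample, with $Z_n+Z_n^*$ in place of $Z_n$. It also shows that the total variation distance between the posterior of $x$ and $\mathsf N(Z_n,1/w)$ vanishes in probability, uniformly for $w\in[1/2,2]$.

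*Step 4: calibration.* By (18) and the bootstrap form of (20), a bootstrap interval contains $\hat\theta_n$ exactly when zero lies between two endpoints of the form $Z_n^*\pm z_{1-\alpha/2}/\sqrt w+o_P(1)$. The errors are uniform in $w\ge c$ and have the same law for every resample. By Markov's inequality, the fraction of resamples whose error exceeds any fixed tolerance vanishes in probability. The $B_n$ copies of $Z_n^*$ are iid and asymptotically standard normal, so their empirical distribution function converges uniformly to $\Phi$ in probability. Therefore, for every $c>0$,
$$\sup_{w\ge c}\Bigl|\hat c(w\omega_n^\circ)-\bigl\{2\Phi(z_{1-\alpha/2}/\sqrt w)-1\bigr\}\Bigr|\to0\quad\text{in probability}.$$
The function in braces is strictly decreasing and equals $1-\alpha$ at $w=1$. Hence $\hat\omega_n/\omega_n^\circ\to1$ in probability. The normal approximation now follows from Step 3 and (18). Finally, by (20), the coverage probability is $\Pr\{|Z_n|\le z_{1-\alpha/2}\}+o(1)\to1-\alpha$. □
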